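\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
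{\Large Lower Bounds for the Approximate Carath\'eodory Problem\\ at Interior Points in the $\ell_p$-Norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that a compact convex set $\cC\subset\R^n$ lies in the unit $\ell_p$-ball around $x^*\in\cC$ and contains, within its affine hull, the ball of radius $r$ around $x^*$. For $p\in\left[2,+\infty\right[$ and $\epsilon\leq r$, it is known that $\cO(p\lambda/r^2)$ vertices suffice to approximate $x^*$ to accuracy $\epsilon$, where $\lambda=\ln(er/\epsilon)$. We prove that for all $p\in\left[2,+\infty\right]$, the number of vertices needed in the worst case is $\Theta(\min\{p,\ln(enr^2)\}\lambda/r^2)$, provided that $r$ is below a universal constant and $n\geq\lambda^2/r^2$. Thus the factor $p$, or the logarithm of the dimension, is paid for every additional bit of accuracy. When the dimension is unrestricted, we also find the exact exponential rate for all $p\in\left]1,+\infty\right[$ and $r\in\left]0,1\right[$. The worst-case error of the best combination of $k$ vertices is $\rho_p(r)^{k+o(k)}$, where $\rho_p(r)$ is the worst contraction factor of one greedy step in the plane. The Frank-Wolfe algorithm with line search attains this rate, and no other choice of vertices and weights improves it.
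\end{abstract}

\section{Introduction}

Consider a compact convex set $\cC\subset\R^n$ and a point $x^*\in\cC$, scaled so that $\cC$ lies in the unit $\ell_p$-ball around $x^*$. An exact convex decomposition of $x^*$ may need $n+1$ vertices \cite{cara}. If $p\in\left[2,+\infty\right[$ and an error $\epsilon$ is allowed, then $\cO(p/\epsilon^2)$ vertices are enough \cite{pisier,barman}, and this order is optimal \cite{mirrokni}. The dependence on the dimension is refined in \cite{reis}, and lower bounds in general Banach spaces are given in \cite{ivanov}.

Far fewer vertices are needed when $\cC$ contains a ball of radius $r$ around $x^*$. For $\epsilon\leq r$, let
\begin{align}
 \lambda=\ln(er/\epsilon)\geq1.\label{lambda}
\end{align}
Mirrokni, Paes Leme, Vladu, and Wong \cite{mirrokni} obtain the bound $\cO(p\lambda/r^2)$ by restarting mirror descent. Combettes and Pokutta \cite[Cor.~5.3]{cp} take the ball in the affine hull of $\cC$ and show that the Frank-Wolfe algorithm reaches a logarithmic bound of this form without knowing $r$. Their experiments also show that its fully-corrective variant finds much sparser solutions, and they ask for the precise rate of that variant. Related linear rates for greedy algorithms in smooth Banach spaces appear in \cite[Sec.~2.1]{temlyakov}.

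How much can the interior bound be improved by a better choice of vertices? In the Euclidean norm, volume arguments are effective \cite{devore,jeong}. In particular, Jeong and Kim \cite{jeong} determine the optimal error of sparse approximation from exponentially large dictionaries and attain it with a greedy method. This is the closest earlier result that we know of, and our interest is in $p\neq2$. Euclidean examples do not produce the factor $p$, while the lower bound in \cite{mirrokni} does not produce the factor $\lambda$. These results leave room for a bound $\cO((p+\lambda)/r^2)$, in which the geometry of the norm is paid for only once. We show that no such bound holds.

\begin{table}[h]
\caption{Worst-case cardinality for accuracy $\epsilon\leq r$. Here $r_0>0$ is a universal constant, $q=p/(p-1)$, and $\rho_p(r)$ is defined in~\eqref{rho}. Earlier upper bounds are $n+1$ \cite{cara} and, for $p\in\left[2,+\infty\right[$, $\cO(p\lambda/r^2)$ \cite{mirrokni,cp}.}
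\label{tab}
\centering
\small
\begin{tabular}{llll}
\toprule
\textbf{$\ell_p$-norm}&\textbf{Assumptions}&\textbf{Cardinality}&\textbf{Statement}\\
\midrule
$p\in\left[2,+\infty\right]$&$r\leq r_0$, $n\geq\lambda^2/r^2$&$\Theta(\min\{p,\ln(enr^2)\}\lambda/r^2)$&Corollary~\ref{cor:main}\\
&$r\leq r_0$, $n\leq\lambda/r^2$&$\Theta(n)$&Theorem~\ref{th:main}\\
\midrule
$p\in\left]1,+\infty\right[$&$n$ unrestricted, $p,r$ fixed, $\epsilon\to0$&$(1+o(1))\ln(1/\epsilon)/\ln(1/\rho_p(r))$&Corollary~\ref{cor:exact}\\
\midrule
$p\in\left]1,2\right[$&$r\leq1/440$&$\Theta_p(\min\{n,\lambda/r^q\})$&Theorem~\ref{th:12}\\
$p=1$&$r\leq1/440$&$\Theta(n)$&Theorem~\ref{th:12}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} Our results are summarized in Table~\ref{tab}. The lower bounds apply to all convex combinations of vertices, with arbitrary real weights and regardless of how they are computed. There are two main constructions.

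The first works in a prescribed dimension, for $p\in\left[2,+\infty\right]$ and $r\leq r_0$. It shows that $\cO(p\lambda/r^2)$ is optimal as soon as $n\geq e^p\lambda/r^2$. In the $\ell_\infty$-norm, it shows that the right order is $\ln(enr^2)\lambda/r^2$ when $n\geq\lambda^2/r^2$. As in \cite{cp}, the interior is relative to the affine hull.

The second produces full-dimensional polytopes in large dimension, for all $p\in\left]1,+\infty\right[$ and $r\in\left]0,1\right[$. It turns a pair of vectors on which one greedy step contracts the error by only $\rho$ into a polytope on which every combination of $k$ vertices has error at least $\rho^{k+o(k)}$. Hence the Frank-Wolfe algorithm with line search, its fully-corrective variant, and exhaustive search all have the same worst-case exponential rate. This answers the question of \cite{cp} for the dimension-free worst-case rate at interior points.

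\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:upper} collects upper bounds, which follow from known techniques. The two constructions are in Sections~\ref{sec:dim} and~\ref{sec:exact}, which can be read independently. Section~\ref{sec:12} treats $p\in\left[1,2\right[$, and Section~\ref{sec:final} lists the cases that remain open. Appendix~\ref{apx} reduces the computation of $\rho_p(r)$ to the plane.

\section{Notation and definitions}
\label{sec:prelim}

We write $\ell_p^n=(\R^n,\|\cdot\|_p)$, $\B_p^n$ for its closed unit ball, and $\B_E$ for the closed unit ball of a normed space $E$. The conjugate exponent of $p$ is $q$. For $p\in\left]1,+\infty\right[$ and $x\neq0$, let $Jx=\sign(x)|x|^{p-1}/\|x\|_p^{p-1}$, entrywise. Then $\|Jx\|_q=1$ and $\langle Jx,x\rangle=\|x\|_p$. We use the same notation in $L^p(\mu)$, where $\mu$ is a probability measure with positive weights on a finite set and the pairing is $\E[fg]$. Such a space is isometric to some $\ell_p^n$.

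A \emph{vertex} of a compact convex set is an extreme point, and the \emph{cardinality} of a convex combination is the number of vertices it uses. Let $r\in\left]0,1\right[$. An \emph{instance of depth $r$} in $\ell_p^n$ is a compact convex set $\cC\subset\R^n$ together with a point $x^*\in\cC$ such that
\begin{align*}
 (x^*+r\B_p^n)\cap\aff\cC\subset\cC\subset x^*+\B_p^n.
\end{align*}
It is \emph{full-dimensional} if $\aff\cC=\R^n$. A set with diameter $D_p$ and inner radius $r_p$ at $x^*$ has depth $r_p/D_p$ after scaling, and every instance has diameter at most $2$. So $1/r$ plays the role of $D_p/r_p$ in \cite{cp}, up to a factor $2$.

Let $N_p(n,r,\epsilon)$ be the least $k$ such that every instance of depth $r$ in $\ell_p^n$ admits a point $x$ with cardinality at most $k$ and $\|x-x^*\|_p\leq\epsilon$. This number is nondecreasing in $n$, nonincreasing in $r$ and $\epsilon$, and at most $n+1$. Throughout, $0<\epsilon\leq r$ and $\lambda$ is given by~\eqref{lambda}. Implicit constants are universal unless a subscript indicates otherwise.

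We rely on three known facts.

\begin{fact}[{see \cite[Lem.~3.1]{cp}}]
\label{fact:smooth}
If $p\in\left[2,+\infty\right[$ and $\|x\|_p=1$, then $\|x+y\|_p^2\leq1+2\langle Jx,y\rangle+(p-1)\|y\|_p^2$ for all $y$.
\end{fact}

\begin{fact}[{\cite[Cor.~5]{reis}}]
\label{fact:rr}
Let $p\in\left[2,+\infty\right]$, $1\leq m\leq n$, $\cV\subset\B_p^n$, and $z\in\conv\cV$. Some average of $m$ points of $\cV$, with repetitions allowed, is at $\ell_p$-distance $\cO(\sqrt{\min\{p,\ln(2n/m)\}/m})$ from $z$.
\end{fact}

\begin{fact}
\label{fact:vc}
There is a universal constant $C_0\geq1$ with the following property. Let $Z$ be a finitely supported random vector in $\R^d$ and $\eta\in\left]0,1\right]$. There is a nonempty list of at most $C_0d/\eta^2$ values of $Z$ such that every closed halfspace $H$ with $\Pb(Z\in H)\geq\eta$ contains at least a fraction $\eta/2$ of the list.
\end{fact}

Fact~\ref{fact:vc} holds because halfspaces have VC dimension $d+1$. The expected maximum difference between their probabilities and their frequencies in $m$ independent samples is therefore $\cO(\sqrt{d/m})$ \cite[Thm.~8.3.23]{vershynin}.

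\section{Upper bounds on the cardinality}
\label{sec:upper}

\subsection{The Frank-Wolfe algorithm}

Let $p\in\left]1,+\infty\right[$. The Frank-Wolfe algorithm with line search (FW) \cite{fw} starts from a vertex $x_0$. While $x_t\neq x^*$, it selects a vertex $v_t$ minimizing $\langle J(x_t-x^*),\cdot\rangle$ over $\cC$, and takes for $x_{t+1}$ the point of $\left[x_t,v_t\right]$ closest to $x^*$ in the $\ell_p$-norm. The fully-corrective variant (FCFW) \cite{holloway} takes the closest point of $\conv\{x_0,v_0,\ldots,v_t\}$ instead. In both cases, $x_t$ has cardinality at most $t+1$.

Call $(x,v)$ an \emph{$r$-pair} if $x,v\in\R^n$ for some $n$, $\|x\|_p=1$, $\|v\|_p\leq1$, and $\langle Jx,v\rangle\geq r$. The worst contraction factor of one greedy step is
\begin{align}
 \rho_p(r)=\sup\{\dist_p(x,\R v)\mid(x,v)\text{ is an $r$-pair}\}.\label{rho}
\end{align}
It is positive since $r<1$. Lemma~\ref{lem:plane} shows that the supremum is attained with $n=2$.

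\begin{theorem}
\label{th:fw}
Let $p\in\left]1,+\infty\right[$. Set $\kappa=r^2/(2(p-1))$ if $p\geq2$, and $\kappa=(2/q)(r/2)^q$ otherwise. Then $\rho_p(r)\leq e^{-\kappa}$. On any instance of depth $r$, FW and FCFW satisfy $\|x_t-x^*\|_p\leq\rho_p(r)^t$, and they reach accuracy $\epsilon$ with cardinality at most $\lambda/\kappa+3$.
\end{theorem}

\begin{proof}
Let $(x,v)$ be an $r$-pair. If $p\geq2$, let $\sigma=r/(p-1)$. Fact~\ref{fact:smooth} gives $\|x-\sigma v\|_p^2\leq1-r\sigma$. If $p<2$, let $\sigma=(r/2)^{q-1}$. The map $a\mapsto\sign(a)|a|^{p-1}$ is $(p-1)$-H\"older with constant at most $2$, so integrating in each coordinate gives
\begin{align*}
 \|x-\sigma v\|_p^p\leq1-pr\sigma+2\sigma^p=1-(p-1)r\sigma.
\end{align*}
In both cases, $\|x-\sigma v\|_p\leq e^{-\kappa}$ and $\kappa\leq r\sigma$.

Now assume $x^*=0$ and let $h_t=\|x_t\|_p>0$. Since $-rx_t/h_t\in\cC$, the pair $(x_t/h_t,-v_t)$ is an $r$-pair. For all $s\geq0$,
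\begin{align*}
 h_{t+1}\leq\frac{\|x_t+sv_t\|_p}{1+s}.
\end{align*}
The numerator is convex in $s$ and has a negative derivative at $0$, so its minimizer over $\R$ is positive. Hence $h_{t+1}\leq\rho_p(r)h_t$, and $h_0\leq1$. Taking $s=\sigma h_t$ also gives $1/h_{t+1}\geq1/h_t+\sigma$. Thus $h_t\leq r$ after $\lceil1/\kappa\rceil$ steps, and $h_t\leq\epsilon$ after $\lceil\ln(r/\epsilon)/\kappa\rceil$ more.
\end{proof}

\subsection{Taking the dimension into account}

Inserting Fact~\ref{fact:rr} into the restart scheme of \cite[Thm.~3.6]{mirrokni} gives a better bound for large $p$.

\begin{theorem}
\label{th:upper}
If $p\in\left[2,+\infty\right]$ and $nr^2\geq1$, then $N_p(n,r,\epsilon)=\cO(\min\{p,\ln(enr^2)\}\lambda/r^2)$.
\end{theorem}

\begin{proof}
Assume $x^*=0$ and let $m=\lceil C\min\{p,\ln(enr^2)\}/r^2\rceil$ for a large universal constant $C$. Every point of $\cC$ is within $r/2$ of a point with cardinality at most $m$. This follows from Fact~\ref{fact:rr} if $m\leq n$, and from Carath\'eodory's theorem otherwise. Starting from $z_0=0$, let $y_j$ be such an approximation of $z_j$ and let $z_{j+1}=2(z_j-y_j)$. Then $z_{j+1}\in r\B_p^n\cap\aff\cC\subset\cC$, so the process can be continued. For $T=\lceil2\lambda\rceil$, the vector $\sum_{j<T}2^{-j}y_j=-2^{-T}z_T$ has norm at most $\epsilon$. Dividing it by $\sum_{j<T}2^{-j}\geq1$ yields a solution with cardinality at most $mT$.
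\end{proof}

\section{A lower bound in a prescribed dimension}
\label{sec:dim}

\begin{theorem}
\label{th:main}
There are universal constants $c,r_0>0$ such that for all $p\in\left[2,+\infty\right]$ and $0<\epsilon\leq r\leq r_0$, with $K=\lambda/r^2$,
\begin{align*}
 N_p(n,r,\epsilon)\geq
 \begin{cases}
 cK\min\{p,\ln(en/K)\}&\text{if }n\geq K,\\
 cn&\text{if }n\leq K.
 \end{cases}
\end{align*}
\end{theorem}

If $n\geq\lambda^2/r^2$, then $n/K\geq\sqrt{nr^2}\geq1$, so this matches Theorem~\ref{th:upper}.

\begin{corollary}
\label{cor:main}
Let $p\in\left[2,+\infty\right]$, $0<\epsilon\leq r\leq r_0$, and $n\geq\lambda^2/r^2$. Then
\begin{align*}
 N_p(n,r,\epsilon)=\Theta\!\left(\frac{\min\{p,\ln(enr^2)\}}{r^2}\ln\frac{er}{\epsilon}\right).
\end{align*}
\end{corollary}

The proof looks for a subspace of $\ell_p^n$ whose unit ball is approximated, within a factor of order $1/r$, by a polytope with very few vertices. For a parameter $b\leq p$, the subspace is a sum of blocks of dimension about $b^2/r^2$. Each block multiplies the number of vertices by only $e^{\cO(b)}$. The ratio of $b^2/r^2$ to $b$ then gives the cost of each bit of accuracy.

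\subsection{Polytopes with few vertices}

Lemma~\ref{lem:vol} is a volume argument of a kind that is standard in sparse approximation \cite{devore,jeong}.

\begin{lemma}
\label{lem:vol}
Let $p\in\left[1,+\infty\right]$, $a\geq0$, and let $E$ be isometric to a $d$-dimensional subspace of $\ell_p^n$. Suppose that $\cV\subset E$ satisfies $|\cV|\leq de^a$ and $220r\B_E\subset\conv\cV\subset\B_E$. Then
\begin{align*}
 N_p(n,r,\epsilon)\geq\frac{d\lambda}{2a+4\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
Let $k=N_p(n,r,\epsilon)$. We may assume $k\leq d$. For every $x\in110r\B_E$, the set $(\conv\cV)/2$ and the point $x/2$ form an instance of depth $r$. So $x$ is within $2\epsilon$ of a subspace spanned by at most $k$ points of $\cV$. Let $u=\lambda+3\geq4$ and $\delta=e^{-u}$. Since $2\epsilon/(110r)\leq\delta$, every point of $\B_E$ is within $\delta$ of such a subspace. The number of these subspaces is at most
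\begin{align*}
 \sum_{j\leq k}\binom{|\cV|}{j}\leq\left(\frac{ed\,e^a}{k}\right)^k\leq e^{d+ak}.
\end{align*}
In each of them, the ball of radius $2$ has a $\delta$-net of size at most $(1+4/\delta)^k\leq e^{2uk}$. Thus $\B_E$ is covered by at most $e^{d+(a+2u)k}$ balls of radius $2\delta$. Comparing volumes,
\begin{align*}
 (a+2u)k\geq d(u-1-\ln2)\geq du/2.
\end{align*}
The claim follows because $u/(a+2u)$ is nondecreasing in $u$.
\end{proof}

\subsection{Construction of one block}

We combine two classical objects. The first accounts for the factor $b$. It encodes the supports of the vertices and facet normals of a Hanner polytope that is extremal for the Figiel-Lindenstrauss-Milman inequality \cite{flm}. These polytopes and their products are studied in \cite{milo}.

\begin{lemma}
\label{lem:hanner}
Let $b\geq1$ be a power of $2$. There are a set $\mathcal{I}$ of size $b^2$ and nonempty families $\cA,\cB$ of $b$-element subsets of $\mathcal{I}$ such that $|\cA|,|\cB|\leq4^b$, $|A\cap B|=1$ for all $A\in\cA$ and $B\in\cB$, and for all $\xi,\zeta\in\R_+^{\mathcal{I}}$,
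\begin{align}
 \sum_{i\in\mathcal{I}}\xi_i\zeta_i\leq\left(\max_{B\in\cB}\sum_{i\in B}\xi_i\right)\left(\max_{A\in\cA}\sum_{i\in A}\zeta_i\right).\label{hanner}
\end{align}
\end{lemma}

\begin{proof}
For $b=1$, take a singleton. To pass from $b$ to $2b$, place four copies of $\mathcal{I}$ in a $2\times2$ array. A member of the new family $\cA$ is formed by choosing one row, then a member of the old $\cA$ in both cells of that row. A member of the new $\cB$ is formed by choosing one cell in each row, then a member of the old $\cB$ in both chosen cells. Two such sets share exactly one cell, hence exactly one element. By induction, $|\cA|=2^{b-1}$ and $|\cB|=4^{b-1}$. Let $X_{jl}$ and $Z_{jl}$ be the two maxima in~\eqref{hanner} for the cell in row $j$ and column $l$. The induction step for~\eqref{hanner} is
\begin{align*}
 \sum_{j,l}X_{jl}Z_{jl}\leq\Big(\sum_j\max_lX_{jl}\Big)\Big(\max_j\sum_lZ_{jl}\Big).
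\end{align*}
\end{proof}

The second object accounts for the factor $1/r^2$. It comes from the mutually unbiased bases with quadratic phases \cite{wootters}.

\begin{lemma}
\label{lem:chirp}
Let $s$ be an odd prime. There are finitely supported random vectors $\phi,u$ in $\R^{2s}$ such that $|\langle\phi,u\rangle|\leq1$ for all values of $\phi$ and $u$, and for all $z\in\R^{2s}$,
\begin{align*}
 \Pb\left(\langle\phi,z\rangle\geq\frac{\|z\|_2}{2}\right)\geq\frac{1}{96}
 \qquad\text{and}\qquad
 \Pb\left(\langle u,z\rangle\geq\frac{\|z\|_2}{2\sqrt{s}}\right)\geq\frac{1}{96}.
\end{align*}
\end{lemma}

\begin{proof}
Identify $\R^{2s}$ with $\mathbb{C}^s$, with the real part of the Hermitian product as inner product. For $\alpha,\beta\in\mathbb{F}_s$, let $c_{\alpha,\beta}=(e^{2\pi\mathrm{i}(\alpha t^2+\beta t)/s})_{t\in\mathbb{F}_s}$. Partition $\mathbb{F}_s$ into sets $F_1,F_2$ of size at least $s/3$. Draw $\theta\in\{\pm1,\pm\mathrm{i}\}$, $\beta\in\mathbb{F}_s$, $\alpha_1\in F_1$, and $\alpha_2\in F_2$ uniformly and independently. Set $\phi=\theta c_{\alpha_1,\beta}$ and $u=\theta c_{\alpha_2,\beta}/\sqrt{s}$. For $\alpha\neq\alpha'$, the Hermitian product of $c_{\alpha,\beta}$ and $c_{\alpha',\beta'}$ is a Gauss sum of modulus $\sqrt{s}$. This gives the first claim.

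Let $z\neq0$ and $S=\sum_t[c_{\alpha,\beta}]_t\bar{z}_t$. For each $\alpha$, we have $\E_\beta|S|^2=\|z\|_2^2$. In $\mathbb{F}_s$, the equations $t_1+t_2=t_3+t_4$ and $t_1^2+t_2^2=t_3^2+t_4^2$ force $\{t_1,t_2\}=\{t_3,t_4\}$. So $\E|S|^4\leq2\|z\|_2^4$ when $\alpha$ is uniform on $\mathbb{F}_s$, and $\E|S|^4\leq6\|z\|_2^4$ when it is uniform on $F_1$ or $F_2$. In the latter cases, the Paley-Zygmund inequality gives $\Pb(|S|^2\geq\|z\|_2^2/2)\geq1/24$. Finally, one of the four values of $\theta$ satisfies $\operatorname{Re}(\theta S)\geq|S|/\sqrt{2}$.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $p\in\left[2,+\infty\right]$, let $b$ be a power of $2$ with $1\leq b\leq p$, and let $s$ be an odd prime. There are a norm $\|\cdot\|_Y$ on $Y=\R^{2sb^2}$ and a finitely supported random vector $U\in\B_Y$ such that:
\begin{enumerate}
\item[(i)] $Y$ is isometric to a subspace of $\ell_p^{n_1}$, where $n_1\leq2C_0se^{13b}$;
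\item[(ii)] for all $y\in Y$, with $\|y\|_*=\max_{x\in\B_Y}\langle x,y\rangle$,
\begin{align*}
 \Pb\left(\langle U,y\rangle\geq\frac{\|y\|_*}{8e^6\sqrt{s}}\right)\geq e^{-6b}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=(\R^{2s})^{\mathcal{I}}$, and set $\|x\|_\cB=\max_{B\in\cB}\sum_{i\in B}\|x_i\|_2$ and $\|y\|_\cA=\max_{A\in\cA}\sum_{i\in A}\|y_i\|_2$. By~\eqref{hanner}, $\langle x,y\rangle\leq\|x\|_\cB\|y\|_\cA$. In particular, both are norms.

Define a random vector $\Phi\in Y$ by drawing $B\in\cB$ uniformly and placing independent copies of $\phi$ at the indices in $B$, and zeros elsewhere. Define $U$ in the same way from $\cA$ and $u$. Since $|A\cap B|=1$, we have $|\langle\Phi,U\rangle|\leq1$ for all values of $\Phi$ and $U$. With probability at least $4^{-b}96^{-b}\geq e^{-6b}$, the drawn set attains the maximum in the norm and the event of Lemma~\ref{lem:chirp} holds at each of its $b$ indices. Hence, for all $x,y\in Y$,
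\begin{align}
 \Pb\left(\langle\Phi,x\rangle\geq\frac{\|x\|_\cB}{2}\right)\geq e^{-6b}
 \qquad\text{and}\qquad
 \Pb\left(\langle U,y\rangle\geq\frac{\|y\|_\cA}{2\sqrt{s}}\right)\geq e^{-6b}.\label{tails}
\end{align}
Apply Fact~\ref{fact:vc} to $\Phi$ with $\eta=e^{-6b}$. This gives a list $\Phi_1,\ldots,\Phi_{n_1}$ with $n_1\leq2C_0sb^2e^{12b}\leq2C_0se^{13b}$. Let
\begin{align*}
 \|x\|_Y=n_1^{-1/p}\left\|(\langle\Phi_j,x\rangle)_{j\leq n_1}\right\|_p,
\end{align*}
where $1/p=0$ if $p=+\infty$. Then $\|U\|_Y\leq1$. By~\eqref{tails} and $b\leq p$,
\begin{align*}
 \|x\|_Y\geq\left(\frac{e^{-6b}}{2}\right)^{1/p}\frac{\|x\|_\cB}{2}\geq\frac{\|x\|_\cB}{4e^6}.
\end{align*}
So $\|\cdot\|_Y$ is a norm and (i) holds. It also follows that $\|y\|_*\leq4e^6\|y\|_\cA$, which gives (ii) by~\eqref{tails}.
\end{proof}

\subsection{Assembling the blocks}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma=\min\{(3520e^6)^{-2},(4C_0e^{13})^{-1}\}$ and $r_0=\sqrt{\gamma/3}$. Suppose first that $n\geq K$. Let $s$ be the largest prime not exceeding $\gamma/r^2$. It is odd, and $s\geq\gamma/(2r^2)$ by Bertrand's postulate. Let $b$ be the largest power of $2$ not exceeding $\min\{p,1+\ln(n/K)/13\}$, so that
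\begin{align*}
 b\geq\tfrac{1}{26}\min\{p,\ln(en/K)\}.
\end{align*}

\emph{The subspace.} Take $Y$ and $U$ from Lemma~\ref{lem:block}, and let $M=\lceil\lambda/b\rceil\leq2\lambda$. Equip $E=Y^M$ with the norm $\|x\|_E=M^{-1/p}\|(\|x_j\|_Y)_{j\leq M}\|_p$. Its dimension is $d=2sb^2M$. It is isometric to a subspace of $\ell_p^n$ because
\begin{align*}
 Mn_1\leq4C_0\lambda se^{13b}\leq4C_0\gamma K\cdot e^{13}n/K\leq n.
\end{align*}

\emph{The vertices.} Apply Fact~\ref{fact:vc} with $\eta=e^{-6bM}$ to a vector of $M$ independent copies of $U$. By independence and Lemma~\ref{lem:block}(ii), we obtain a set $\mathcal{S}\subset(\B_Y)^M$ with $|\mathcal{S}|\leq C_0de^{12bM}$ such that for all $y\in E$,
\begin{align}
 \max_{w\in\mathcal{S}}\,\langle w,y\rangle\geq\frac{1}{8e^6\sqrt{s}}\sum_{j=1}^M\|y_j\|_*.\label{net}
\end{align}
Let $\mathcal{T}$ be the set of vectors $t$ of $M$ positive integers with $M^{-1/p}\|t\|_p\leq2$. They satisfy $\sum_jt_j\leq2M$, so $|\mathcal{T}|\leq\binom{2M}{M}\leq4^M$. Define
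\begin{align*}
 \cV=\left\{\tfrac12(t_1w_1,\ldots,t_Mw_M)\mid t\in\mathcal{T},\ w\in\mathcal{S}\right\}\subset\B_E.
\end{align*}
Then $|\cV|\leq de^a$ with $a=(14+\ln C_0)bM$.

\emph{The inner ball.} Let $x\in\B_E$ and $t_j=\lfloor\|x_j\|_Y\rfloor+1$. By the triangle inequality, $t\in\mathcal{T}$. For any $y\in E$, applying~\eqref{net} to $(t_jy_j)_{j\leq M}$ gives
\begin{align*}
 \max_{v\in\cV}\,\langle v,y\rangle\geq\frac{1}{16e^6\sqrt{s}}\sum_{j=1}^Mt_j\|y_j\|_*\geq\frac{\langle x,y\rangle}{16e^6\sqrt{s}}.
\end{align*}
By separation, $\conv\cV\supset(16e^6\sqrt{s})^{-1}\B_E\supset220r\B_E$.

\emph{Conclusion.} Since $\lambda\leq bM$, Lemma~\ref{lem:vol} yields
\begin{align*}
 N_p(n,r,\epsilon)\geq\frac{2sb^2M\lambda}{(32+2\ln C_0)bM}=\frac{sb\lambda}{16+\ln C_0}\geq cK\min\{p,\ln(en/K)\},
\end{align*}
with $c=\gamma/(52(16+\ln C_0))$.

If $r_0^{-2}\leq n\leq K$, increase $\epsilon$ up to $r$, and then both together up to $r_0$, stopping when $K$ equals $n$. The first case and monotonicity give $N_p(n,r,\epsilon)\geq cn$. If $n<r_0^{-2}$, then $N_p(n,r,\epsilon)\geq1\geq cn$.
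\end{proof}

\begin{remark}
Let $p\in\left[2,+\infty\right]$ and $p'=\min\{p,\max\{2,\ln n\}\}$. Then $\|\cdot\|_p\leq\|\cdot\|_{p'}\leq e\|\cdot\|_p$. By Theorem~\ref{th:fw}, FW run in the $\ell_{p'}$-norm gives cardinality $\cO(K\min\{p,\ln(en)\})$. By Theorem~\ref{th:main}, this is optimal up to a universal factor when $r\leq r_0$ and $n\geq K^2$.
\end{remark}

\section{The exact rate in unrestricted dimension}
\label{sec:exact}

By Theorem~\ref{th:fw}, FW reaches error at most $\rho_p(r)^{k-1}$ with $k$ vertices. We now show that the base of this exponential cannot be lowered by any method.

\begin{theorem}
\label{th:exact}
Let $p\in\left]1,+\infty\right[$, $r\in\left]0,1\right[$, and $k\geq1$. For some $n$, there is a full-dimensional instance $(\cC,x^*)$ of depth $r$ in $\ell_p^n$, with $\cC$ a polytope, such that every point $x$ with cardinality at most $k$ satisfies
\begin{align*}
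 \|x-x^*\|_p\geq\frac{r(1-r)}{96k}\,\rho_p(r)^k.
\end{align*}
\end{theorem}

\subsection{Tensorizing one greedy step}

We work on a product of $m$ probability spaces and label each vertex with one of the $m$ coordinates. Any $k$ labels determine a functional that nearly vanishes on all vertices with these labels. This pattern is inspired by Talagrand's pathological submeasure \cite{talagrand} and its use for Banach envelopes \cite{kalton}. The difficulty is to make the vertices surround a full ball without losing a constant factor in its radius. Lemma~\ref{lem:fresh} achieves this by finding, for any function, a coordinate that behaves as if it were independent of that function.

\begin{lemma}
\label{lem:fresh}
Let $p\in\left]1,+\infty\right[$, $k\geq1$, and $\eta>0$. Let $\psi,g$ be functions on a finite probability space $(\Sigma,\mu)$ with $\|\psi\|_p\leq1$ and $\E[g\psi]=0$. For $\omega\in\Sigma^m$ and $I\subset\{1,\ldots,m\}$, write $g_I(\omega)=\prod_{i\in I}g(\omega_i)$. There is $m\geq k$ such that for every unit vector $f\in L^p(\mu^{\otimes m})$, there are an index $i$ and a function $w$ with
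\begin{align*}
 \|w\|_p^p\leq1+\eta,\qquad\E[wJf]\geq\E\psi-\eta,\qquad\max_{I\ni i,\,|I|=k}|\E[wg_I]|\leq2\eta.
\end{align*}
\end{lemma}

\begin{proof}
Choose $\tau>0$ with $\|g\|_\infty^k\tau^{1-p}\leq\eta$. Write $f=f_0+f_1$, where $f_0=f\mathbf{1}_{\{|f|\leq\tau\}}$. Then $\|f_1\|_1\leq\tau^{1-p}$. For each $i$, let $w_i=f_0\psi(\omega_i)+f_1$ and
\begin{align*}
 \alpha_i&=\big|\E\big[|f_0|^p\,(|\psi(\omega_i)|^p-\E|\psi|^p)\big]\big|,\\
 \beta_i&=\big|\E\big[|f_0|^p\,(\psi(\omega_i)-\E\psi)\big]\big|,\\
 \gamma_i&=\max_{I\ni i,\,|I|=k}\big|\E\big[f_0\,\psi(\omega_i)g_I\big]\big|.
\end{align*}
The functions $f_0$ and $f_1$ have disjoint supports, $\E|\psi|^p\leq1$, and $\E\psi\leq1$. Therefore
\begin{align*}
 \|w_i\|_p^p\leq1+\alpha_i,\qquad\E[w_iJf]\geq\E\psi-\beta_i,\qquad\max_{I\ni i,\,|I|=k}|\E[w_ig_I]|\leq\gamma_i+\eta.
\end{align*}
It remains to find $i$ with $\alpha_i+\beta_i+\gamma_i\leq\eta$.

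Fix a maximizing set $I$ in each $\gamma_i$. Each of the three sequences then has the form $|\E[Fh_i]|$, where $F$ does not depend on $i$, and $|F|,|h_i|\leq\Gamma$ for a constant $\Gamma$ independent of $m$ and $f$. Moreover, $h_i$ depends on at most $k$ coordinates and its integral over $\omega_i$ vanishes. For $\gamma_i$, this last property is the assumption $\E[g\psi]=0$. Consequently, $\E[h_ih_j]=0$ unless $h_j$ depends on $\omega_i$, which happens for at most $km$ ordered pairs $(i,j)$. With suitable signs,
\begin{align*}
 \sum_{i=1}^m|\E[Fh_i]|=\E\Big[F\sum_{i=1}^m\pm h_i\Big]\leq\Gamma\,\Big\|\sum_{i=1}^m\pm h_i\Big\|_2\leq\Gamma^2\sqrt{km}.
\end{align*}
So some $i$ satisfies $\alpha_i+\beta_i+\gamma_i\leq3\Gamma^2\sqrt{k/m}$. This is at most $\eta$ for large $m$, uniformly in $f$.
\end{proof}

\begin{lemma}
\label{lem:tensor}
Let $p\in\left]1,+\infty\right[$, $k\geq1$, and $r,\delta>0$ with $r+4\delta<1$. There is a full-dimensional instance $(\cC,x^*)$ of depth $r$ in some $\ell_p^n$, with $\cC$ a polytope, such that every point with cardinality at most $k$ is at distance at least $(\delta/3)\rho_p(r+4\delta)^k$ from $x^*$.
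\end{lemma}

\begin{proof}
Take a nearly optimal $(r+4\delta)$-pair $(z,v)$ in~\eqref{rho}, and perturb $z$ slightly on the unit sphere so that it has no zero entry. By continuity, we can ensure that $\langle Jz,v\rangle\geq r+3\delta$ and that $\varrho=\dist_p(z,\R v)$ satisfies $\varrho^k\geq(5/6)\rho_p(r+4\delta)^k$.

Let $\mu$ give weight $|z_j|^p$ to the coordinate $j$. Entrywise division by $z$ is an isometry onto $L^p(\mu)$. It maps $z$ to the constant function $\mathbf{1}$, and $v$ to a function $\psi$ with $\|\psi\|_p\leq1$ and $\E\psi=\langle Jz,v\rangle\geq r+3\delta$. By the Hahn-Banach theorem, there is $g$ with
\begin{align*}
 \E g=1,\qquad\E[g\psi]=0,\qquad\|g\|_q=1/\varrho.
\end{align*}
Apply Lemma~\ref{lem:fresh} with $\eta=\delta/4$ and let $E=L^p(\mu^{\otimes m})$. For $i\leq m$, define
\begin{align*}
 \mathcal{W}_i=\{w\in\B_E\mid|\E[wg_I]|\leq\delta/2\text{ for all }I\ni i\text{ with }|I|=k\}.
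\end{align*}
Every unit vector $y\in L^q(\mu^{\otimes m})$ equals $Jf$ for some unit vector $f\in E$. Dividing the function given by Lemma~\ref{lem:fresh} by $1+\eta$, we obtain $w\in\bigcup_i\mathcal{W}_i$ with
\begin{align*}
 \E[wy]\geq\frac{r+3\delta-\eta}{1+\eta}\geq r+3\delta-2\eta>r+2\delta.
\end{align*}
The unit sphere is compact and the inequality is strict, so a finite set $\cV\subset\bigcup_i\mathcal{W}_i$ provides such a $w$ for all $y$. By separation, $(r+2\delta)\B_E\subset\conv\cV\subset\B_E$.

Let $x$ be a convex combination of at most $k$ points of $\cV$. These points lie in $\bigcup_{i\in I}\mathcal{W}_i$ for some $I$ with $|I|=k$, so $|\E[xg_I]|\leq\delta/2$. Since $\E g_I=1$ and $\|g_I\|_q=\varrho^{-k}$, H\"older's inequality gives
\begin{align*}
 \|\delta\mathbf{1}-x\|_p\geq\varrho^k\,\E[(\delta\mathbf{1}-x)g_I]\geq\delta\varrho^k/2.
\end{align*}
Around $\delta\mathbf{1}$, the polytope $\conv\cV$ contains the ball of radius $r+\delta$ and lies in the ball of radius $1+\delta$. So $\cC=(\conv\cV)/(1+\delta)$ and $x^*=\delta\mathbf{1}/(1+\delta)$ form a full-dimensional instance of depth $r$. As $1+\delta\leq5/4$, its error with $k$ vertices is at least $(2\delta/5)\varrho^k\geq(\delta/3)\rho_p(r+4\delta)^k$.
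\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $\theta=r/(4k)$ and $\delta=\theta(1-r)/4$. If $(x,v)$ is an $r$-pair and $v'=(1-\theta)v+\theta x$, then $(x,v')$ is an $(r+4\delta)$-pair. The minimizer $t$ of $\|x-tv'\|_p$ satisfies $|t|\leq2/\|v'\|_p\leq2/r$. Hence
\begin{align*}
 \dist_p(x,\R v')=\|(1-t\theta)x-t(1-\theta)v\|_p\geq\left(1-\frac{1}{2k}\right)\dist_p(x,\R v).
\end{align*}
Thus $\rho_p(r+4\delta)^k\geq\rho_p(r)^k/2$, and Lemma~\ref{lem:tensor} gives the result.
\end{proof}

\subsection{Consequences for the cardinality}

For $p\geq2$ and small $r$, the rate has a simple form.

\begin{lemma}
\label{lem:rho}
If $p\in\left[2,+\infty\right[$ and $r\in\left]0,1/2\right[$, then
\begin{align*}
 \frac{r^2}{2(p-1)}\leq\ln\frac{1}{\rho_p(r)}\leq\frac{r^2}{2(p-1)(1-2r)}.
\end{align*}
\end{lemma}

\begin{proof}
The first inequality is in Theorem~\ref{th:fw}. For the second, let $\xi$ be a uniform random sign and $\beta=r/(1-r)<1$. Set $v=(\beta-\xi)/(1+\beta)$ and $g=1+\beta\xi$. Then $\|v\|_p\leq1$, $\E v=r$, $\E g=1$, and $\E[gv]=0$. So $\rho_p(r)\geq\dist_p(\mathbf{1},\R v)\geq1/\|g\|_q$. Since $q\in\left]1,2\right]$, we have $|\binom{q}{2j}|\leq\binom{q}{2}$ for all $j\geq1$, and
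\begin{align*}
 \ln\|g\|_q\leq\frac{1}{q}\sum_{j\geq1}\binom{q}{2j}\beta^{2j}\leq\frac{q-1}{2}\cdot\frac{\beta^2}{1-\beta^2}=\frac{r^2}{2(p-1)(1-2r)}.
\end{align*}
\end{proof}

\begin{corollary}
\label{cor:exact}
Fix $p\in\left]1,+\infty\right[$ and $r\in\left]0,1\right[$. As $\epsilon\to0$,
\begin{align*}
 \sup_nN_p(n,r,\epsilon)=\frac{\ln(1/\epsilon)}{\ln(1/\rho_p(r))}+\cO_{p,r}(\ln\ln(1/\epsilon)).
\end{align*}
The same formula gives the worst-case cardinality, over all dimensions, of the first $\epsilon$-accurate iterate of FW and of FCFW. If $p\geq2$ and $r<1/2$, the coefficient of $\ln(1/\epsilon)$ lies between $2(p-1)(1-2r)/r^2$ and $2(p-1)/r^2$.
\end{corollary}

\begin{proof}
Let $k=\sup_nN_p(n,r,\epsilon)$. By Theorem~\ref{th:fw}, the worst-case cardinalities of FW and FCFW lie between $k$ and $2+\ln(1/\epsilon)/\ln(1/\rho_p(r))$. By Theorem~\ref{th:exact}, $\epsilon\geq r(1-r)\rho_p(r)^k/(96k)$. Taking logarithms gives the formula, and Lemma~\ref{lem:rho} gives the last claim.
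\end{proof}

Lemma~\ref{lem:tensor} also shows that the order $p\lambda/r^2$ remains optimal when $\cC$ is required to contain a ball of the ambient space.

\begin{corollary}
\label{cor:full}
Let $p\in\left[2,+\infty\right[$ and $0<\epsilon\leq r\leq1/148$. For some $n$, there is a full-dimensional instance of depth $r$ in $\ell_p^n$ on which accuracy $\epsilon$ requires more than $(p-1)\lambda/(37r)^2$ vertices.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:tensor} with $\delta=9r$ and $k=\lfloor(p-1)\lambda/(37r)^2\rfloor$. Since $37r\leq1/4$, Lemma~\ref{lem:rho} gives $\rho_p(37r)^k\geq e^{-\lambda}$. The error with $k$ vertices is thus at least $3re^{-\lambda}>\epsilon$.
\end{proof}

\section{The case \texorpdfstring{$p\in\left[1,2\right[$}{p in [1,2[}}
\label{sec:12}

In this range, blocks with disjoint supports suffice to determine the order in every dimension, up to constants depending on $p$.

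\begin{theorem}
\label{th:12}
Let $0<\epsilon\leq r\leq1/440$ and $n\geq1$. Then $n/8\leq N_1(n,r,\epsilon)\leq n+1$, and for $p\in\left]1,2\right[$,
\begin{align*}
 \frac{1}{32}\min\left\{n,\frac{\lambda}{(440r)^q}\right\}\leq N_p(n,r,\epsilon)\leq\min\left\{n+1,\frac{q2^q\lambda}{r^q}\right\}.
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds follow from Carath\'eodory's theorem and Theorem~\ref{th:fw}. Let $s=\min\{n,\lfloor(440r)^{-q}\rfloor\}$, with $s=n$ if $p=1$, and let $M=\min\{\lfloor\lambda\rfloor,\lfloor n/s\rfloor\}$. Split $E=\ell_p^{sM}$ into $s$ blocks of $M$ coordinates. In the unit ball of each block, take a $1/2$-net of size at most $5^M$. By separation, its convex hull contains the ball of radius $1/2$ of that block. Let $\cV$ be the union of these nets.

The block components of any $x\in E$ satisfy $\sum_j\|x_j\|_p\leq s^{1/q}\|x\|_p$. Hence $\conv\cV\supset(2s^{1/q})^{-1}\B_E\supset220r\B_E$. Lemma~\ref{lem:vol} with $a=2M\leq2\lambda$ gives $N_p(n,r,\epsilon)\geq sM/8$. If $p=1$, then $sM=n$. Otherwise,
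\begin{align*}
 sM\geq\tfrac12\min\{s\lambda,n\}\geq\tfrac14\min\{n,(440r)^{-q}\lambda\}.
\end{align*}
\end{proof}

\section{Final remarks}
\label{sec:final}

For small $r$ and large dimension, the three factors $p$, $1/r^2$, and $\ln(er/\epsilon)$ in the interior bound of \cite{mirrokni,cp} are needed simultaneously. For $p\in\left]1,+\infty\right[$ and unrestricted dimension, FW with line search already has the best possible worst-case exponent. An explanation of the better practical sparsity of FCFW at interior points must therefore use more about the instance than its depth, or concern terms of lower order.

Two cases remain open. First, when $\lambda/r^2\leq n$ and $\lambda=(nr^2)^{1-o(1)}$, Theorems~\ref{th:upper} and~\ref{th:main} can differ by more than a constant factor for large $p$, since one involves $\ln(enr^2)$ and the other $\ln(enr^2/\lambda)$. Second, the polytopes of Section~\ref{sec:dim} lie in subspaces, and those of Section~\ref{sec:exact} have very large dimension. We do not know whether Theorem~\ref{th:main} holds for full-dimensional instances, in particular when $p=+\infty$.

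\appendix

\section{Additional proofs}
\label{apx}

\begin{lemma}
\label{lem:plane}
For all $p\in\left]1,+\infty\right[$ and $r\in\left]0,1\right[$, the supremum in~\eqref{rho} is attained by an $r$-pair in $\R^2$.
\end{lemma}

\begin{proof}
If $p=2$, the supremum is $\sqrt{1-r^2}$ and the claim is clear. Let $p\neq2$. Let $\mathcal{M}$ be the set of finite positive Borel measures $\nu$ on $\mathbb{S}=\{(a,b)\in\R^2\mid|a|^p+|b|^p=1\}$ with
\begin{align*}
 \int|a|^p\,\mathrm{d}\nu=1,\qquad\int|b|^p\,\mathrm{d}\nu\leq1,\qquad\int\sign(a)|a|^{p-1}b\,\mathrm{d}\nu\geq r.
\end{align*}
It is convex and weak-$*$ compact. Set $F(\nu,t)=\int|a-tb|^p\,\mathrm{d}\nu$. By homogeneity, $r$-pairs correspond to the finitely supported measures in $\mathcal{M}$, each nonzero $(x_j,v_j)$ giving an atom of mass $|x_j|^p+|v_j|^p$. Under this correspondence, $F(\nu,t)=\|x-tv\|_p^p$.

For each $\nu\in\mathcal{M}$, the minimizers of $F(\nu,\cdot)$ lie in $\left]0,2/r\right]$. The function $F$ is continuous, linear in $\nu$, and convex in $t$. By the minimax theorem, it has a saddle point $(\nu^*,t)$ on $\mathcal{M}\times\left[0,2/r\right]$, with $t>0$ and $F(\nu^*,t)\geq\rho_p(r)^p$. All integrands are even, so it suffices to show that $\nu^*$ is supported on at most two pairs of antipodal points.

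The measure $\nu^*$ maximizes the linear functional $F(\cdot,t)$ over $\mathcal{M}$. This problem remains feasible and bounded when the right-hand sides $(1,1,r)$ are slightly perturbed; for feasibility, use one atom with $b/a\in\left]r,1\right[$. Its concave value function therefore has a supergradient $(\alpha,\beta,\gamma)$ at $(1,1,r)$. By Lagrangian duality,
\begin{align*}
 h(a,b)=\alpha|a|^p+\beta|b|^p+\gamma\sign(a)|a|^{p-1}b-|a-tb|^p
\end{align*}
is nonnegative on $\R^2$ and vanishes on the support of $\nu^*$. In particular, $h(0,1)=\beta-t^p\geq0$.

Let $H(z)=h(1,z)$. If $\beta=t^p$, then $H(z)=\alpha+\gamma z+(p+o(1))\sign(z)|tz|^{p-1}$ as $|z|\to+\infty$. Since $p\neq2$, this takes negative values, which is impossible. So $\beta>t^p$, and $a\neq0$ on the support of $\nu^*$. For $z\notin\{0,1/t\}$,
\begin{align*}
 H''(z)=p(p-1)\left(\beta|z|^{p-2}-t^2|1-tz|^{p-2}\right).
\end{align*}
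This has the sign of $(p-2)\big((\beta/t^2)^{2/(p-2)}z^2-(1-tz)^2\big)$, a nonzero polynomial of degree at most $2$. Hence $\R$ splits into at most three intervals on which the continuous function $H'$ is strictly monotone, and $H'$ has at most three zeros. If the nonnegative function $H$ had three zeros, it would have at least five critical points. So it has at most two zeros, as required.
\end{proof}

\end{document}
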